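\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\J}{\mathcal J}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\jet}{\mathsf j}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ccl}{C_{\mathrm{cl}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\blkdiag}{\operatorname{blkdiag}}

\title{Generic Nonexistence of Lipschitz Feedback Nash Equilibria near Multidimensional Linear-Quadratic Games with Coupled State- and Control-Dependent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

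\begin{document}
\maketitle

\begin{abstract}
This paper studies whether the feedback Nash equilibria of linear-quadratic stochastic differential games survive small nonquadratic changes of the terminal costs.
Suppose that the state and the controls of at least two players multiply one Brownian motion, in at least two independent directions overall.
We prove that, for $3<\alpha<4$, Baire-generic terminal costs of class $C^\alpha$ admit no equilibrium that is Lipschitz in the state, on any finite horizon.
This holds for all weights and for any amount of additive noise.
For $2r+1<\alpha<2r+2$, the same is true of equilibria with $r$ locally bounded derivatives.
For scalar games in which the players act only on the volatility and pay only for their own controls, we find a sharp threshold.
If the noise coupling has spectral radius below one, the Riccati equilibrium survives small smooth perturbations supported away from the origin.
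If the radius exceeds one, generic small $C^\infty$ perturbations leave no Lipschitz equilibrium.
Over nonlinear feedback, this radius is also the local rate of iterated best response, whereas coupled-improvement policy iteration can be unstable already for two players.
\end{abstract}

\noindent\textbf{Keywords:} Stochastic differential game, Feedback Nash equilibrium, Multiplicative noise, Ill-posedness, Policy iteration

\section{Introduction}

In a noncooperative stochastic differential game, several players steer one noisy system, and each minimizes a cost of its own \cite{BO}.
When the noise grows with the control effort, feedback Nash equilibria are best understood in the linear-quadratic (LQ) case.
There, a quadratic ansatz turns the coupled Hamilton--Jacobi--Bellman equations, the Nash system, into Riccati equations \cite{ZZ,Lucas}.
An LQ model is usually an approximation, however.
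One therefore needs to know whether games with slightly different, nonquadratic costs have similar equilibria.

Handwerker et al.\ \cite{seqPI,CIPI} recently analyzed iterative methods for these Riccati equations.
They isolate a matrix $\J$, the noise coupling, which describes how each player reacts to the noise injected by the others.
This coupling can make iterated best response (IBR) diverge for three or more players.
Their policy iteration with coupled improvement (CI-PI) inverts the coupling and converges locally at nondegenerate equilibria with a small stability margin \cite{CIPI}.
The analysis concerns linear gains.
It leaves open whether a strong coupling is only a numerical obstacle or a property of the game.

For nonquadratic costs, the classical existence theory assumes nondegenerate noise that the players cannot influence \cite{Friedman,BF,HM}, as does the convergence theory of fictitious play in \cite{HHL}.
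The Nash system is then automatically parabolic.
For controlled noise, well-posedness has been obtained when parabolicity of the system is assumed \cite{LeiPun}.
Without noise, Bressan and Shen showed that the Nash system is typically not hyperbolic in dimension two and higher \cite{BS,Bressan}.
For nonhyperbolic first-order systems, M\'etivier \cite{Metivier} proved that most data admit no solution with more than about half of their derivatives.
These last results are the closest to ours.
Generic nonexistence has also been found in a particular two-player game described by quadratic backward stochastic equations \cite{Wang}.

In this paper, we show that noise coupling destroys the parabolicity of the Nash system, even under uniformly nondegenerate noise, and that equilibria then generically cease to exist.
Throughout, horizons are finite, and equilibria are Lipschitz in the state unless stated otherwise.
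We do not require them to be close to a Riccati solution or to have smooth values.
The contributions are as follows.
\begin{enumerate}
\item Let the state and at least two players enter the noise, in at least two independent directions overall. Then generic terminal costs of class $C^\alpha$, $3<\alpha<4$, admit no equilibrium on any horizon. For $2r+1<\alpha<2r+2$, they admit none with $r$ locally bounded derivatives (Theorem~\ref{thm:main}). Neither weak coupling nor additive noise prevents this.
\item For scalar games, we give spectral conditions for existence and for generic nonexistence under $C^\infty$ perturbations (Theorem~\ref{thm:scalar}). Without drift control, cross weights and additive noise, they read $\rho(\J)<1$ and $\rho(\J)>1$. In this class, we also determine the local rates of IBR and CI-PI over nonlinear feedback (Theorem~\ref{thm:threshold}).
\item We give one LQ game, with more general running costs, in which a small smooth perturbation removes even all Borel measurable feedback equilibria of linear growth (Proposition~\ref{prop:borel}).
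\end{enumerate}

\noindent\textbf{Notation:}
$\spec(X)$ and $\rho(X)$ are the spectrum and the spectral radius, $|\cdot|$ is the Euclidean norm, and $e_i$ is the $i$-th unit vector.
Gradients refer to the state, and $\widehat f$ is the Fourier transform in the space variable.
For noninteger $\alpha$, $C^\alpha$ is the H\"older space.
We write $a\lesssim b$ if $a\le cb$ for a constant $c$.
A set is meagre if it is a countable union of nowhere dense sets, and a property is generic if it fails only on a meagre set.

\section{Problem Formulation}\label{sec:problem}

The players $i\in\mathcal I:=\{1,\dots,N\}$, $N\ge2$, choose controls $u_i\in\R^{m_i}$, stacked into $u\in\R^m$.
The state $x\in\R^n$ obeys
\begin{equation}\label{eq:sde}
dx=(Ax+Bu)\,dt+\sigma(x,u)\,dW+\Sigma\,d\widetilde W,\qquad \sigma(x,u):=Cx+Du,
\end{equation}
with $B=[B_1\ \cdots\ B_N]$ and $D=[D_1\ \cdots\ D_N]$.
The Brownian motions $W$ and $\widetilde W$ are independent and have dimensions $1$ and $n$.
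The matrix $\Sigma\in\R^{n\times n}$ is arbitrary, and $\Sigma=0$ gives the dynamics of \cite{CIPI}.

We parametrize a horizon $[0,T]$ by the time to go $\tau:=T-t$.
From the state $x$ at time to go $\tau$, player $i$ pays
\begin{equation}\label{eq:cost}
J_i(\tau,x;u):=\mathbb E\Bigl[\int_{T-\tau}^T\ell_i(x(t),u(t))\,dt+g_i(x(T))\Bigr],\qquad
\ell_i:=x^\top Q_ix+\sum_{j\in\mathcal I}u_j^\top R_{ij}u_j,
\end{equation}
where $Q_i\succ0$, $R_{ii}\succ0$ and $R_{ij}\succeq0$.
Only the terminal costs $g=(g_1,\dots,g_N)$ may be nonquadratic.
For noninteger $\alpha>3$, they are taken from the Banach space $\G^\alpha$ with the norm
\[
\|g\|_\alpha:=\|g\|_{C^\alpha(|x|\le2)}+\sup_{\lambda\ge1}\|\lambda^{-2}g(\lambda\,\cdot)\|_{C^\alpha(1\le|x|\le3)} .
\]
This space contains all quadratic forms and all compactly supported $C^\alpha$ functions.
Its norm bounds $|\nabla^2g|$ and $(1+|x|)|\nabla^3g|$.

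\begin{definition}[Equilibrium]\label{def:eq}
A Borel feedback $u:[0,T]\times\R^n\to\R^m$ is admissible with constant $L$ if $|u(\tau,0)|\le L$ and $|u(\tau,x)-u(\tau,x')|\le L|x-x'|$ for all $\tau,x,x'$.
An admissible $u$ is an equilibrium if
\[
J_i(\tau,x;u)\le J_i\bigl(\tau,x;(\widetilde u_i,u_{-i})\bigr)
\]
for all $i$, all $(\tau,x)$ and all admissible $(\widetilde u_i,u_{-i})$.
It is of class $r\ge1$ if its weak $x$-derivatives up to order $r$ are bounded on bounded sets, uniformly in $\tau$.
\end{definition}

The Lipschitz condition is the usual one that makes \eqref{eq:sde} well posed \cite{BO}.
Every equilibrium is of class $1$ and restricts to an equilibrium on every shorter horizon.

By a Riccati equilibrium we mean a stabilizing linear feedback Nash equilibrium $u=-K^\star x$ of the infinite-horizon game with $\Sigma=0$, with value matrices $P_i^\star\succ0$ \cite{Lucas}.
For the terminal costs $g_i^\star(x):=x^\top P_i^\star x$, it is an equilibrium for every $T$ and every $\Sigma$, with values $g_i^\star+\tau\tr(\Sigma^\top P_i^\star\Sigma)$.
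All terminal costs near $g^\star$ in $\G^\alpha$ are uniformly convex.

\begin{problem}\label{prob}
Decide whether terminal costs near $g^\star$ admit an equilibrium, at least on a short horizon, and determine how the answer depends on the noise coupling.
\end{problem}

\section{The Nash System and Its Symbol}\label{sec:system}

This section shows that every equilibrium solves the Nash system and computes the principal part of this system.

\subsection{Necessary Conditions}

A jet is a tuple $\jet=(x,p,P)$ with vectors $p_i\in\R^n$ and symmetric matrices $P_i\in\R^{n\times n}$, $i\in\mathcal I$.
The jet of a function $v=(v_1,\dots,v_N)$ is $\jet v:=(x,\frac12\nabla v,\frac12\nabla^2v)$.
The Hamiltonian of player $i$ and its half gradient in $u_j$ are
\begin{align*}
h_i(\jet,u)&:=2p_i^\top(Ax+Bu)+\sigma^\top P_i\sigma+\tr(\Sigma^\top P_i\Sigma)+\ell_i(x,u),\\
M_{ij}(\jet,u)&:=B_j^\top p_i+D_j^\top P_i\sigma+R_{ij}u_j,
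\end{align*}
where $\sigma=\sigma(x,u)$.
The improvement matrix $H(P)$ of \cite{CIPI} has the blocks $H_{ii}=R_{ii}+D_i^\top P_iD_i$ and $H_{ij}=D_i^\top P_iD_j$, $j\neq i$.
Thus
\begin{equation}\label{eq:Mii}
M_{ii}(\jet,u)=(H(P)u)_i+B_i^\top p_i+D_i^\top P_iCx .
\end{equation}
If $a$ and $v$ are locally Lipschitz in $x$, we read $a\,\partial_k\partial_lv$ as the distribution $\partial_k(a\,\partial_lv)-\partial_ka\,\partial_lv$.

\begin{lemma}[Necessary conditions]\label{lem:nec}
Let $u$ be an equilibrium for $g\in\G^\alpha$, and let $v_i:=J_i(\cdot,\cdot\,;u)$.
Then $v$ is continuous, $v(0,\cdot)=g$, $|\nabla v|\lesssim1+|x|$, and
\begin{equation}\label{eq:nec}
\partial_\tau v_i=h_i(\jet v,u),\qquad M_{ii}(\jet v,u)=0,\qquad i\in\mathcal I,
\end{equation}
in the sense of distributions on $(0,T)\times\R^n$.
\end{lemma}

\begin{proof}
(Evaluation)
Let $\widetilde u$ be admissible, let $s\in[0,T)$, and let $|\nabla\psi|\lesssim1+|x|$.
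For $\tau\ge s$, let $z(\tau,x)$ be the cost of player $i$ if $\widetilde u$ is played until the time to go equals $s$ and $\psi$ is paid then.
The moment estimates for equations with Lipschitz coefficients give
\begin{equation}\label{eq:z}
|\nabla z|\lesssim1+|x|,\qquad |z(\tau,x)-z(\tau',x)|\lesssim(1+|x|^2)\,|\tau-\tau'|^{1/2}.
\end{equation}
For mollified $\widetilde u$ and $\psi$, Kolmogorov's equation $\partial_\tau z=h_i(\jet z,\widetilde u)$ holds classically \cite[Ch.~2]{Krylov}.
As the mollification is removed, the costs converge locally uniformly and their gradients converge locally weakly-$*$.
The mollified feedbacks and their gradients converge almost everywhere and are locally bounded.
Hence the equation holds for $z$ in distributions.
The choice $s=0$, $\psi=g_i$, $\widetilde u=u$ gives all claims except the second equation in \eqref{eq:nec}.

(Stationarity)
Let $\widetilde u:=(u_i+\delta,u_{-i})$ with a constant vector $\delta$, and partition $[0,T]$ by points $s_l$.
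On $(s_l,s_{l+1}]$, define $z$ as above with $s=s_l$ and $\psi=v_i(s_l,\cdot)$.
By the Markov property, $z$ is the cost of an admissible deviation, so $z\ge v_i$.
Thus $z$ jumps downwards at the partition points, and $\partial_\tau z\le h_i(\jet z,\widetilde u)$ on $(0,T)\times\R^n$.
As the mesh vanishes, \eqref{eq:z} gives $z\to v_i$ locally uniformly and $\nabla z\to\nabla v_i$ locally weakly-$*$.
Therefore
\[
0\le h_i(\jet v,\widetilde u)-h_i(\jet v,u)=2\delta^\top M_{ii}(\jet v,u)+\delta^\top H_{ii}\,\delta
\]
in distributions.
Replacing $\delta$ by $\pm t\delta$, dividing by $t$ and letting $t\downarrow0$ gives $M_{ii}=0$.
\end{proof}

Conversely, let $v$ be a classical solution of \eqref{eq:nec} with $v(0,\cdot)=g$, bounded $\nabla^2v$, admissible $u$ and $H_{ii}\succ0$.
Then $u_i$ minimizes $h_i$, and It\^o's formula shows that $u$ is an equilibrium.
We refer to this standard argument as verification.

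\subsection{Principal Symbol}

We call a jet regular if $H(P)$ is nonsingular.
By \eqref{eq:Mii}, the equations $M_{ii}=0$ then have a unique solution $u=U(\jet)$, which is rational in $\jet$.
With $F_i(\jet):=h_i(\jet,U(\jet))$, the Nash system reads
\begin{equation}\label{eq:nash}
\partial_\tau v=F(\jet v),\qquad v(0,\cdot)=g .
\end{equation}
At a regular jet, we evaluate $\sigma$ and $M_{ij}$ at $u=U(\jet)$.
Let $M\in\R^{N\times m}$ have the rows $[M_{i1}^\top\ \cdots\ M_{iN}^\top]$, and let $\Delta(\xi):=\blkdiag(D_1^\top\xi,\dots,D_N^\top\xi)\in\R^{m\times N}$ for $\xi\in\R^n$.
If each Hessian $2P_i$ changes by $a_i\xi\xi^\top$, then, to first order, $U$ changes by $-\frac12(\sigma^\top\xi)H^{-1}\Delta(\xi)a$, and $F$ changes by $S(\jet,\xi)a$ with
\begin{equation}\label{eq:symbol}
S(\jet,\xi):=\tfrac12\bigl((\sigma^\top\xi)^2+|\Sigma^\top\xi|^2\bigr)I_N-(\sigma^\top\xi)\,MH^{-1}\Delta(\xi).
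\end{equation}
With frozen coefficients, the principal part of the linearization of \eqref{eq:nash} is therefore $\partial_\tau\widehat w=-S(\jet,\xi)\widehat w$.

\begin{definition}[Unstable jet]
A regular jet is unstable if $S(\jet,\xi)$ has an eigenvalue with negative real part for some $\xi\in\R^n$.
\end{definition}

\begin{remark}[Origin of the instability]
The first term in \eqref{eq:symbol} is the diffusion of the state.
The second arises because a player reacts to the curvature of its own value, and this reaction changes the Hamiltonians of the others.
If at most one $D_i$ is nonzero, then $H$ is block diagonal, and $M_{ii}=0$ makes the second term nilpotent.
Unstable jets thus require two players with noisy controls.
\end{remark}

\section{Nonexistence in Dimension Two and Higher}\label{sec:multi}

This section proves the main result.
Section~\ref{sec:formal} shows that every equilibrium stays close to a formal solution near the terminal time.
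Section~\ref{sec:obstruction} derives from this a constraint on the terminal costs at an unstable jet.
Section~\ref{sec:generic} shows that generic costs have an unstable jet and violate the constraint.
The first two steps are valid for every $n\ge1$.

\subsection{Comparison with a Formal Solution}\label{sec:formal}

Fix $r\ge1$, a point $x_0$, and a vector $\bar g$ of polynomials whose jet at $x_0$ is regular.
Write $y:=x-x_0$.
Matching powers of $\tau$ in \eqref{eq:nash} gives a smooth function $\bar v=\bar g+\sum_{l=1}^r\tau^la_l(x)$ near $(0,x_0)$ for which $F(\jet\bar v)-\partial_\tau\bar v$ is $\tau^r$ times a smooth function.
Let $\bar u:=U(\jet\bar v)$.
We multiply $\bar v$ and $\bar u$ by a cutoff function that equals one near $(0,x_0)$, so that both become smooth and compactly supported.

For $k\ge1$ and $\eps\in(0,1]$, let $\mathcal A(k,\eps)$ be the set of all $g$ with $\|g\|_\alpha\le k$ that have the following two properties.
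First,
\begin{equation}\label{eq:close}
|g-\bar g|+(\eps+|y|)\,|\nabla(g-\bar g)|\le k\,(\eps+|y|)^{r+2}\qquad\text{for }|y|\le1 .
\end{equation}
Second, $g$ admits an equilibrium $u$ with constant $k$ on the horizon $1/k$ whose $x$-derivatives up to order $r$ are bounded by $k$ for $|y|\le1$.
In Sections~\ref{sec:formal} and~\ref{sec:obstruction}, constants and neighborhoods may depend on the game, $r$, $x_0$, $\bar g$ and $k$, but not on $g$, $u$ or $\eps$.

\begin{lemma}[Distance to the formal solution]\label{lem:close}
Let $g\in\mathcal A(k,\eps)$, let $u$ be such an equilibrium with values $v$, and set $w:=v-\bar v$ and $\omega:=u-\bar u$.
With $d:=\eps+\sqrt\tau+|y|$, almost everywhere near $(0,x_0)$,
\begin{equation}\label{eq:est}
|\omega|+d\,|\nabla\omega|\lesssim d^{\,r},\qquad |w|+d\,|\nabla w|\lesssim d^{\,r+2}.
\end{equation}
\end{lemma}

\begin{proof}
It suffices to prove \eqref{eq:est} for the equivalent weight $d:=\eps+\lambda\sqrt\tau+|y|$, where $\lambda\ge1$ is fixed at the end.
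Until then, constants are independent of $\lambda$.
We work on $\tau\le\min\{1/k,\lambda^{-2}\}$, where $d\le2+|y|$.
Write $\langle f\rangle:=|f|+d|\nabla f|$, and let $\Gamma:=\operatorname{ess\,sup}\langle\omega\rangle/d^{\,r}$.
Since $\omega$ is Lipschitz and $d\ge\eps$, $\Gamma$ is finite.

(Values)
Let $X_s$ be the equilibrium state at time to go $s$, started at $(\tau,x)$.
It\^o's formula for $\bar v_i$ gives
\begin{equation}\label{eq:rep}
w_i(\tau,x)=\mathbb E\Bigl[w_i(0,X_0)+\int_0^\tau f_i(s,X_s)\,ds\Bigr],\qquad f_i:=h_i(\jet\bar v,u)-\partial_\tau\bar v_i .
\end{equation}
Marking quantities evaluated at $(\jet\bar v,\bar u)$ by a bar, we have
\begin{equation}\label{eq:f}
f_i=\bar f_i+2\sum_j\bar M_{ij}^\top\omega_j+\omega^\top D^\top\bar P_iD\omega+\sum_j\omega_j^\top R_{ij}\omega_j .
\end{equation}
Here $\bar f_i$ is $\tau^r$ times a smooth function near $(0,x_0)$ and equals $x^\top Q_ix$ for large $|x|$.
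It follows that $\langle f_i\rangle\lesssim(1+\Gamma)(1+|y|)\,d^{\,r}$.
By \eqref{eq:close} and the quadratic growth of $g$, also $\langle w(0,\cdot)\rangle\lesssim d^{\,r+2}$ on $\R^n$.

For every $q<\infty$, we have $\|X_s-x\|_{L^q}\lesssim(1+|y|)\sqrt\tau\le d(\tau,x)$, and hence $\|d(s,X_s)\|_{L^q}\lesssim d(\tau,x)$.
The state $X'$ started at $(\tau,x')$ satisfies $\|X_s-X_s'\|_{L^q}\lesssim|x-x'|$.
We apply H\"older's inequality to \eqref{eq:rep} and to its difference quotients in $x$.
Since $\tau\le\lambda^{-2}d^2$, this yields
\begin{equation}\label{eq:w}
\langle w\rangle\lesssim(1+\lambda^{-2}\Gamma)(1+|y|)\,d^{\,r+2}.
\end{equation}

(Feedback)
Near $(0,x_0)$, we have $\bar M_{ii}=0$, and $\bar H$ is invertible.
The second equation in \eqref{eq:nec} therefore reads
\begin{equation}\label{eq:omega}
\omega=-\tfrac12\bar H^{-1}\bigl(B_i^\top\nabla w_i+D_i^\top\nabla^2w_i\,\sigma(x,u)\bigr)_{i\in\mathcal I}.
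\end{equation}
For almost every $\tau$, it holds as an identity of distributions in $x$.
Let $\kappa$ be a smooth kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,r-1$.
Consider a point at which $d=d(\tau,x)$ is below a small constant, and let $\kappa_d:=d^{-n}\kappa(\cdot/d)$.
The bound on the $r$-th derivatives of $\omega$ gives $\langle\omega-\kappa_d*\omega\rangle\lesssim d^{\,r}$ at this point.
By \eqref{eq:omega}, one integration by parts and \eqref{eq:w},
\[
\langle\kappa_d*\omega\rangle\lesssim d^{-1}\operatorname*{ess\,sup}_{|x'-x|\le d}|\nabla w(\tau,x')|\lesssim(1+\lambda^{-2}\Gamma)\,d^{\,r}.
\]
At all other points, $\langle\omega\rangle\lesssim1+d\lesssim d^{\,r}$.
Hence $\Gamma\le c\,(1+\lambda^{-2}\Gamma)$ for some $c\ge1$.
The choice $\lambda^2=2c$ gives $\Gamma\le2c$, and \eqref{eq:w} completes the proof.
\end{proof}

\subsection{Obstruction at an Unstable Jet}\label{sec:obstruction}

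An unstable mode of wavelength $\eps$ grows like $e^{c\tau/\eps^2}$, whereas \eqref{eq:est} permits only polynomial growth in $\tau/\eps^2$.
The terminal costs must therefore almost lack such modes.
We make this precise by testing against approximate solutions of the transposed equation, a classical device for ill-posed Cauchy problems.
The exponent $2r+2$ below is a counterpart of the threshold in \cite{Metivier}.

\begin{proposition}[Obstruction]\label{prop:obs}
Let the jet of $\bar g$ at $x_0$ be unstable.
There are a player $i_0$ and Schwartz functions $\varphi_0,\dots,\varphi_{r-1}:\R^n\to\mathbb C^N$ with the following properties.
\begin{enumerate}
\item[(i)] $\int\varphi_0(z)^\top e_{i_0}\,|z|^\alpha\,dz\neq0$.
\item[(ii)] For every $k$, uniformly in $\eps\in(0,1]$ and $g\in\mathcal A(k,\eps)$,
\begin{equation}\label{eq:obs}
\Bigl|\sum_{j=0}^{r-1}\eps^j\int\varphi_j(z)^\top(g-\bar g)(x_0+\eps z)\,dz\Bigr|\lesssim\eps^{2r+2}.
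\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(Linearization)
By \eqref{eq:nec}, with $\sigma=\sigma(x,u)$,
\[
\partial_\tau w_i=f_i+\nabla w_i^\top(Ax+Bu)+\tfrac12\sigma^\top\nabla^2w_i\,\sigma+\tfrac12\tr(\Sigma^\top\nabla^2w_i\,\Sigma).
\]
We insert \eqref{eq:omega} into the linear term of \eqref{eq:f} and substitute $u=\bar u+\omega$.
Near $(0,x_0)$, this gives $\partial_\tau w=\mathcal Lw+\mathcal N$, where $\mathcal L$ is the linearization of $v\mapsto F(\jet v)$ at $\bar v$.
The remainder $\mathcal N$ consists of $\bar f$ and of products of the forms $a\,\omega\,\omega$, $a\,\omega\,\partial w$ and $a\,\omega\,\partial^2w$, with coefficients $a$ that are bounded and Lipschitz in $x$.
Lemma~\ref{lem:close} therefore gives
\begin{equation}\label{eq:N}
\mathcal N=\mathcal N_0+\operatorname{div}\mathcal N_1,\qquad|\mathcal N_0|\lesssim d^{\,2r},\qquad|\mathcal N_1|\lesssim d^{\,2r+1}.
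\end{equation}

(Scaling)
Set $\tau=\eps^2s$ and $x=x_0+\eps z$, so that $d=\eps(1+\sqrt s+|z|)$.
The coefficients of $\mathcal L$ are smooth.
By Taylor's formula, the transpose of $\eps^2\mathcal L$ in the new variables is $\sum_{j<r}\eps^j\mathcal M_j+\eps^r\mathcal M^\eps$.
The differential operators $\mathcal M_j$ have polynomial coefficients in $(s,z)$.
The coefficients of $\mathcal M^\eps$ are polynomially bounded, uniformly in $\eps$.
The operator $\mathcal M_0$ is the Fourier multiplier $-S(\xi)^\top$, where $S(\xi):=S(\jet\bar g(x_0),\xi)$.

(Test functions)
By instability, there are $\mu>0$ and a closed ball $V\not\ni0$ such that, for $\xi\in V$, the matrix $S(\xi)$ has no eigenvalue with real part $-\mu$ and at least one with smaller real part.
Let $\Pi(\xi)$ be the spectral projector of $S(\xi)^\top$ for the eigenvalues with real part below $-\mu$.
It is real and smooth, and its trace is positive.
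After shrinking $V$, some diagonal entry $\Pi_{i_0i_0}$ is thus positive on $V$.

Let $\mathcal Z$ consist of the functions $\Phi(s,z)$, $s\ge0$, for which $\widehat\Phi$ is smooth, vanishes for $\xi\notin V$, and has each $\xi$-derivative bounded by $e^{-\mu s}$ times a polynomial in $s$.
These functions and their $z$-derivatives decay faster than every power of $s+|z|$.
Each $\mathcal M_j$ maps $\mathcal Z$ into itself.
For $\Psi\in\mathcal Z$, the equation $(\partial_s+\mathcal M_0)\Phi=\Psi$ has the solution $\Phi\in\mathcal Z$ given by
\[
\widehat\Phi(s)=\int_0^se^{(s-s')S^\top}\Pi\,\widehat\Psi(s')\,ds'-\int_s^\infty e^{(s-s')S^\top}(I-\Pi)\,\widehat\Psi(s')\,ds' .
\]
Take a smooth $\psi\ge0$, $\psi\not\equiv0$, supported in $V$, and set $\widehat\Phi_0:=\psi\,e^{sS^\top}\Pi e_{i_0}$.
Then $\Phi_0\in\mathcal Z$ and $(\partial_s+\mathcal M_0)\Phi_0=0$.
For $1\le j<r$, choose $\Phi_j\in\mathcal Z$ with $(\partial_s+\mathcal M_0)\Phi_j=-\sum_{l=1}^j\mathcal M_l\Phi_{j-l}$.
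Let $\varphi_j:=\Phi_j(0,\cdot)$.

(Statement (i))
Since $\alpha$ is not an even integer, the Fourier transform of $|z|^\alpha$ is a nonzero multiple of $|\xi|^{-n-\alpha}$ away from the origin.
The integral in (i) is thus a nonzero multiple of $\int\psi\,\Pi_{i_0i_0}|\xi|^{-n-\alpha}\,d\xi>0$.

(Statement (ii))
Let $\chi(\tau,x)$ be a cutoff function that equals one near $(0,x_0)$ and is supported where \eqref{eq:est} and \eqref{eq:N} hold.
We test $\partial_sw=\eps^2\mathcal Lw+\eps^2\mathcal N$ on $s>0$ against $\chi\sum_j\eps^j\Phi_j$.
All terms that contain $1-\chi$ or a derivative of $\chi$ are smaller than every power of $\eps$.
Up to such terms, the boundary term at $s=0$ is the sum in \eqref{eq:obs}.
By construction, $\sum_j\eps^j\Phi_j$ solves the transposed equation up to $\eps^r$ times a rapidly decaying function.
Since $|w|\lesssim d^{\,r+2}$, the linear terms contribute $O(\eps^{2r+2})$.
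By \eqref{eq:N}, so does $\eps^2\mathcal N=\eps^2\mathcal N_0+\eps\operatorname{div}_z\mathcal N_1$.
\end{proof}

\subsection{Generic Terminal Costs}\label{sec:generic}

It remains to find unstable jets.
For $\Sigma=0$, the first term in \eqref{eq:symbol} vanishes to second order on the hyperplane $\sigma^\top\xi=0$, whereas the second term changes sign across it.
This is why the strength of the coupling will play no role.

\begin{assumption}[Coupled noise]\label{ass}
$C\neq0$, at least two of the matrices $D_i$ are nonzero, and $\operatorname{rank}[C\ \ D]\ge2$.
\end{assumption}

For $n\ge2$, Assumption~\ref{ass} holds for almost all $(C,D)$, and it is invariant under scaling of the noise.
If $C\ne0$, it holds throughout the regime of \cite[Thm.~1]{CIPI}, where $D$ has full column rank.

\begin{lemma}[Unstable jets are dense]\label{lem:dense}
Let Assumption~\ref{ass} hold.
For every $g\in\G^\alpha$, there is $\gamma\in C_c^\infty$ with arbitrarily small $\|\gamma\|_\alpha$ such that $g+\gamma$ has an unstable jet at some point.
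\end{lemma}

\begin{proof}
By Assumption~\ref{ass}, there is $\hat x$ with $|\hat x|=2$ such that $\sigma_0:=C\hat x\ne0$ and the range of $D$ is not contained in $\R\sigma_0$.
After renumbering the players, $D_2\neq0$, and there is $\xi_0\perp\sigma_0$ with $D_1^\top\xi_0\neq0$.
At a regular jet, define $\beta\in\R^n$ by
\[
\beta^\top\xi:=\tr\bigl(MH^{-1}\Delta(\xi)\bigr)=\sum_i\sum_{j\neq i}M_{ij}^\top(H^{-1})_{ji}D_i^\top\xi .
\]

(Independence of $\sigma$ and $\beta$)
Consider the jet with $x=\hat x$, $p=0$ and $P=(t_1Z_1,t_2Z_2,0,\dots,0)$.
For $j\neq i$ and up to $O(|t|^2)$,
\[
M_{ij}=D_j^\top P_i\sigma_0-R_{ij}R_{jj}^{-1}D_j^\top P_j\sigma_0,\qquad(H^{-1})_{ji}=-R_{jj}^{-1}D_j^\top P_jD_iR_{ii}^{-1}.
\]
Thus $\beta=O(|t|^2)$.
With $\Xi_j:=D_jR_{jj}^{-1}D_j^\top$ and $a:=\Xi_1\xi_0$, the coefficient of $t_1t_2$ in $\beta^\top\xi_0$ is
\begin{equation}\label{eq:coef}
-\sigma_0^\top Z_1\Xi_2Z_2a-\sigma_0^\top Z_2\Xi_1Z_1\Xi_2\xi_0 .
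\end{equation}
Note that $\xi_0^\top a>0$.
If $\Xi_2\xi_0\neq0$, take $Z_2:=\xi_0\xi_0^\top$.
Otherwise, take any symmetric $Z_2$ with $\Xi_2Z_2a\neq0$.
In both cases, the second term in \eqref{eq:coef} vanishes and $\Xi_2Z_2a\neq0$.
A symmetric $Z_1$ with $Z_1\sigma_0=\Xi_2Z_2a$ then makes \eqref{eq:coef} negative.
Since $\sigma=\sigma_0+O(|t|)$, the exterior product $\sigma\wedge\beta$ has a nonzero quadratic part in $t$.
It is rational in $(p,P)$.
Hence there is an open dense set $\mathcal O$ of pairs $(p,P)$ at which $(\hat x,p,P)$ is regular and $\sigma$ and $\beta$ are linearly independent.

(Instability)
For $(p,P)\in\mathcal O$, choose $\xi$ with $\sigma^\top\xi=1$ and $\beta^\top\xi=N$.
At the jet $(\lambda\hat x,\lambda p,P)$, both $\sigma$ and $\beta$ are multiplied by $\lambda$, so that $\tr S=\frac N2(|\Sigma^\top\xi|^2-\lambda^2)$.
This jet is unstable for all large $\lambda$.

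(Perturbation)
The pairs $(\frac1{2\lambda}\nabla g(\lambda\hat x),\frac12\nabla^2g(\lambda\hat x))$ are bounded and have a cluster point as $\lambda\to\infty$.
Given $\eta>0$, some $(p,P)\in\mathcal O$ is therefore within $\eta$ of these pairs for arbitrarily large $\lambda$.
For such $\lambda$, we change the jet of $g$ at $\lambda\hat x$ to $(\lambda\hat x,\lambda p,P)$ by adding $\gamma:=\lambda^2\gamma_0(\cdot/\lambda)$.
Here $\gamma_0$ is a quadratic polynomial with coefficients $O(\eta)$ times a fixed cutoff function supported in $1<|x|<3$.
Then $\|\gamma\|_\alpha\lesssim\eta$ uniformly in $\lambda$.
\end{proof}

\begin{theorem}[Generic nonexistence]\label{thm:main}
Let Assumption~\ref{ass} hold, let $\Sigma$ be arbitrary, and let $r\ge1$ and $2r+1<\alpha<2r+2$.
\begin{enumerate}
\item[(i)] The terminal costs that admit an equilibrium of class $r$ on some horizon $T>0$ form a meagre subset of $\G^\alpha$. In particular, for $3<\alpha<4$, generic terminal costs admit no equilibrium in the sense of Definition~\ref{def:eq} on any horizon.
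\item[(ii)] For every smooth $g\in\G^\alpha$, such as $g^\star$, there are $\gamma\in C_c^\infty$ with arbitrarily small $\|\gamma\|_\alpha$, a point $x_0$ and a player $i_0$ such that
\[
g+\gamma+\delta\,\zeta(x)\,|x-x_0|^\alpha e_{i_0}
\]
admits no equilibrium of class $r$ on any horizon. Here $\delta\neq0$ is arbitrary, and $\zeta\in C_c^\infty$ equals one near $x_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given $x_0$ and $\bar g$ as in Proposition~\ref{prop:obs}, let $\pi:=\zeta\,|x-x_0|^\alpha e_{i_0}\in\G^\alpha$.
By Proposition~\ref{prop:obs}(i), there is $c_0\neq0$ with
\begin{equation}\label{eq:cusp}
\sum_{j=0}^{r-1}\eps^j\int\varphi_j(z)^\top\pi(x_0+\eps z)\,dz=(c_0+o(1))\,\eps^\alpha\qquad\text{as }\eps\to0 .
\end{equation}

(Statement (i))
The costs that have an unstable jet form an open set, which is dense by Lemma~\ref{lem:dense}.
For $k,l\in\mathbb N$, let $\mathcal E_{k,l}$ be the set of costs that have an unstable jet in $|x|<l$ and an equilibrium with constant $k$ on the horizon $1/k$ whose derivatives up to order $r$ are bounded by $k$ on $|x|\le l+1$.
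It suffices to show that each $\mathcal E_{k,l}$ is nowhere dense.

Otherwise, its closure contains a ball around some $g\in\mathcal E_{k,l}$.
Let $|x_0|<l$ be a point with an unstable jet, and let $\bar g$ be the Taylor polynomial of $g$ of degree $2r+1$ at $x_0$.
For small $\delta>0$, both $g$ and $g+\delta\pi$ lie in the closure of $\mathcal E_{k,l}$.
Since $\alpha>r+2$, there is $k'$ such that, for every $\eps$, all elements of $\mathcal E_{k,l}$ sufficiently close to $g$ or to $g+\delta\pi$ belong to $\mathcal A(k',\eps)$.
By continuity, \eqref{eq:obs} holds for $g$ and for $g+\delta\pi$, uniformly in $\eps$.
Subtracting and using \eqref{eq:cusp} gives $\delta\eps^\alpha\lesssim\eps^{2r+2}$, which contradicts $\alpha<2r+2$.

(Statement (ii))
Take $\gamma$ and $x_0$ from Lemma~\ref{lem:dense}, and let $\bar g$ be the Taylor polynomial of $g+\gamma$ of degree $2r+1$ at $x_0$.
If $g+\gamma+\delta\pi$ had an equilibrium of class $r$, it would belong to $\mathcal A(k,\eps)$ for one $k$ and all $\eps$.
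The smooth part $g+\gamma-\bar g$ contributes $O(\eps^{2r+2})$ to \eqref{eq:obs}, so \eqref{eq:cusp} gives the same contradiction.
\end{proof}

\begin{remark}[The instantaneous game is not the cause]
By Baire's theorem, the costs without equilibrium in Theorem~\ref{thm:main}(i) are dense, in particular near $g^\star$.
Suppose that $H(P^\star)$ is nonsingular.
For $g$ near $g^\star$, the instantaneous game with costs $h_i(\jet g,\cdot)$ then has a unique Nash equilibrium $U(\jet g)$ at every $x$, and this equilibrium is globally Lipschitz in $x$.
The theorem shows that it cannot be continued to any positive time to go.
\end{remark}

\section{A Sharp Threshold in Scalar Games}\label{sec:scalar}

For $n=1$ and $\sigma\ne0$, no direction is orthogonal to $\sigma$, and instability requires a strong coupling.
Section~\ref{sec:dichotomy} gives conditions for existence and nonexistence, the latter for infinitely smooth costs.
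Section~\ref{sec:threshold} expresses them through the noise coupling.

Throughout this section, $n=1$ and $D_i\neq0$ for all $i$.
We fix a Riccati equilibrium for which $H:=H(P^\star)$ is nonsingular and $\Ccl:=C-DK^\star\neq0$.
Let $M^\star$ be the matrix $M$ at the jet $(1,P^\star,P^\star)$, and let $\Delta:=\Delta(1)$.
By \eqref{eq:symbol},
\begin{equation}\label{eq:Sstar}
S(\jet g^\star(x),1)=\tfrac12\Sigma^2I+x^2S^\star,\qquad S^\star:=\tfrac12\Ccl^2I-\Ccl M^\star H^{-1}\Delta .
\end{equation}

\subsection{Existence and Nonexistence}\label{sec:dichotomy}

For $\Sigma=0$, we use the coordinate $y=\log x$ on $x>0$ and write
\begin{equation}\label{eq:ansatz}
v_i=x^2\bigl(P_i^\star+\phi_i(\tau,y)\bigr),\qquad u=x\bigl(-K^\star+\omega(\tau,y)\bigr).
\end{equation}
On $x\le0$, we keep $v=g^\star$ and $u=-K^\star x$.
The jet of $v$ is $(x,\,x(P^\star+\Lambda_1\phi),\,P^\star+\Lambda_2\phi)$, where
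\[
\Lambda_1:=1+\tfrac12\partial_y,\qquad\Lambda_2:=\tfrac12(\partial_y+1)(\partial_y+2).
\]
Let $\X$ be the space of functions $f(\tau,y)$ with $\widehat f\in L^1\bigl((1+|\eta|)\,d\eta;C[0,T]\bigr)$, and define $\X_2$ likewise with the weight $(1+|\eta|)^3$.
The space $\X$ is a Banach algebra, and $\Lambda_1,\Lambda_2:\X_2\to\X$ are bounded.
For $f\in\X$, both $f$ and $\partial_yf$ are bounded and continuous, and they vanish as $|y|\to\infty$, uniformly in $\tau$.
Hence $\omega\in\X^m$ yields an admissible feedback.
Likewise, $\phi\in\X_2^N$ with $\partial_\tau\phi\in\X^N$ yields a function $v$ of class $C^{1,2}$, also across $x=0$, with bounded $v_{xx}$.

\begin{theorem}[Scalar games]\label{thm:scalar}
Let $I_0\subset(0,\infty)$ be a compact interval, and consider terminal costs $g^\star+\gamma$ with $\gamma$ supported in $I_0$.
\begin{enumerate}
\item[(i)] Let $\Sigma=0$, and let all eigenvalues of $S^\star$ have positive real part. For every $T>0$ and $\alpha>7/2$, an equilibrium on the horizon $T$ exists whenever $\|\gamma\|_{C^\alpha}$ is sufficiently small.
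\item[(ii)] Let $\Sigma$ be arbitrary. Suppose that, at an interior point $x_0$ of $I_0$, the matrix $\frac12\Sigma^2I+x_0^2S^\star$ has an eigenvalue with negative real part and none on the imaginary axis. Then, in a neighborhood of zero in the Fr\'echet space of $C^\infty$ functions supported in $I_0$, generic $\gamma$ admit no equilibrium on any horizon.
\end{enumerate}
\end{theorem}

\begin{proof}
(Statement (i))
The Riccati equations state that $F(1,P^\star,P^\star)=0$.
By homogeneity, \eqref{eq:nash} becomes
\[
\partial_\tau\phi=F(1,P^\star+\Lambda_1\phi,P^\star+\Lambda_2\phi)=\mathcal L\phi+\mathcal Q(\phi),\qquad\phi(0,y)=\phi^0(y):=e^{-2y}\gamma(e^y).
\]
The map $\mathcal Q:\X_2^N\to\X^N$ is analytic near zero and vanishes to second order.
The operator $\mathcal L$ is a Fourier multiplier $\mathcal L(\eta)=-\eta^2S^\star+O(1+|\eta|)$.
A Lyapunov matrix for $S^\star$ gives $\|e^{\tau\mathcal L(\eta)}\|\lesssim e^{-c\eta^2\tau}$ on $[0,T]$ with $c>0$.
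The solution operator $(\partial_\tau-\mathcal L)^{-1}$ for zero initial value is therefore bounded from $\X^N$ to $\X_2^N$.

For $7/2<s<\alpha$, the Cauchy--Schwarz inequality gives $\|e^{\tau\mathcal L}\phi^0\|_{\X_2}\lesssim\|\phi^0\|_{H^s}\lesssim\|\gamma\|_{C^\alpha}$.
For small $\gamma$, the contraction principle thus yields a small solution of
\[
\phi=e^{\tau\mathcal L}\phi^0+(\partial_\tau-\mathcal L)^{-1}\mathcal Q(\phi)
\]
in $\X_2^N$.
The feedback $U(\jet v)$ has the form \eqref{eq:ansatz} with $\omega\in\X^m$, and $H_{ii}\succ0$ along $v$.
It is an equilibrium by verification.

(Statement (ii): reduction to the Nash system)
Choose the neighborhood so that the jet at $x_0$ remains regular, $\sigma\neq0$ there, and the spectral condition persists.
Let $\mathcal E_k$ be the set of costs in it that have an equilibrium with constant $k$ on the horizon $1/k$.
Suppose that $\mathcal E_k$ is dense near some $g^0$, and let $S_0:=S(\jet g^0(x_0),1)$.
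We apply Lyapunov's theorem separately on the spectral subspaces of $S_0$ for the two open half-planes.
This gives a symmetric matrix $G$ with $GS_0+S_0^\top G\succeq2I$ and a vector $e$ with $e^\top Ge<0$.

We use Lemma~\ref{lem:close} with $r=1$ and the cubic Taylor polynomial $\bar g$ of $g^0$.
Every $g\in\mathcal E_k$ with $\|g-g^0\|_{C^4}\le\eps^3$ belongs to $\mathcal A(k',\eps)$, with $k'$ independent of $\eps$.
On $\Omega_3:=(0,\eps^2)\times(x_0-\eps,x_0+\eps)$, we obtain $|u-\bar u|\lesssim\eps$ and $|w_x|\lesssim\eps^2$.
For small $\eps$, $\sigma(x,u)$ is thus bounded away from zero on $\Omega_3$.

The stationarity condition $D_i^\top\sigma\,v_{i,xx}=-B_i^\top v_{i,x}-2R_{ii}u_i$ now shows first that $v_{xx}$ is bounded and then that $|v_{xxx}|\lesssim1$.
Interpolation gives $|w_{xx}|\lesssim\eps$.
Hence $\jet v$ is within $O(\eps)$ of $\jet g^0(x_0)$.
We fix $\eps$ so small that, on $\Omega_3$, the jet $\jet v$ is regular and $S:=S(\jet v,1)$ satisfies $GS+S^\top G\succeq I$.
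By Lemma~\ref{lem:nec}, $\partial_\tau v=F(\jet v)$ almost everywhere in $\Omega_3$.

(Statement (ii): an indefinite energy)
For $q\ge3$, fix shrinking boxes $\Omega_q$ of the same form and cutoff functions $\chi_q$ that equal one on $\Omega_{q+1}$ and vanish near the top and the sides of $\Omega_q$.
Let $b_q:=1+\|g\|_{C^{q-1}(I_0)}$.
We claim that, with constants depending on $q$,
\begin{align}
\|\partial_x^lv\|_{L^2(\Omega_q)}&\lesssim b_q\qquad\text{for }l\le q,\label{eq:ind}\\
\tfrac12\|\chi_q\,\partial_x^{q+1}v\|_{L^2}^2&\le\int\chi_q(0,x)^2\,g^{(q)}(x)^\top G\,g^{(q)}(x)\,dx+c_q\,b_q^2 .\label{eq:energy}
\end{align}
The bound \eqref{eq:ind} holds for $q=3$, and both bounds for $q$ imply \eqref{eq:ind} for $q+1$.
It remains to derive \eqref{eq:energy} from \eqref{eq:ind}.

The function $Y:=\partial_x^{q-1}v$ solves $\partial_\tau Y=\partial_x(SY_x+f)$, where $f:=\partial_x^{q-2}F(\jet v)-S\,\partial_x^qv$.
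By the chain rule, $f_x$ is a sum of bounded multiples of products $\prod_j\partial_x^{a_j}v_{xxx}$ with $\sum_ja_j\le q-3$.
Since $v_{xxx}$ is bounded, the Gagliardo--Nirenberg inequality and \eqref{eq:ind} give $\|f_x\|_{L^2(\Omega_q)}\lesssim b_q$.
Moreover, $S$ is Lipschitz in $x$.
The difference quotient $Y^h$ in $x$ therefore solves
\[
\partial_\tau Y^h=\partial_x\bigl(S(\tau,x+h)\,Y_x^h+f_h\bigr),
\]
where $Y^h$ and $f_h$ are $O(b_q)$ in $L^2$ on the support of $\chi_q$.

Locally, $Y^h\in L^2_\tau H^1_x$ and $\partial_\tau Y^h\in L^2_\tau H^{-1}_x$, so we may test with $2\chi_q^2GY^h$.
By Young's inequality,
\[
\tfrac12\|\chi_qY_x^h\|_{L^2}^2\le\int\chi_q^2\,(Y^h)^\top GY^h\big|_{\tau=0}\,dx+c_q\,b_q^2 .
\]
Since $v$ is continuous, the trace of $Y$ at $\tau=0$ is $g^{(q-1)}$.
Letting $h\to0$ gives \eqref{eq:energy}.

(Statement (ii): contradiction)
By density, the right-hand side of \eqref{eq:energy} is nonnegative for all $q$ and all $g$ in a neighborhood of $g^0$.
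For some $q$, this neighborhood contains all smooth perturbations of $g^0$ that are supported in $I_0$ and small in $C^{q-1}$.
Let $\zeta$ be a cutoff function supported in $I_0$ that equals one near $x_0$, and take
\[
g=g^0+\lambda^{1/2-q}\,\zeta(x)\cos(\lambda x)\,e .
\]
As $\lambda\to\infty$, $g\to g^0$ in $C^{q-1}$, whereas the integral in \eqref{eq:energy} tends to $-\infty$.
This contradiction shows that every $\mathcal E_k$ is nowhere dense.
\end{proof}

For $7/2<\alpha<4$, Theorem~\ref{thm:scalar}(i) covers perturbations of the form $\zeta\,|x-x_0|^\alpha$.
The limited smoothness of the costs in Theorem~\ref{thm:main}(ii) is thus not in itself an obstacle to existence.

\subsection{Regime Change}\label{sec:threshold}

We call a scalar game a volatility game if $m_i=1$, $B=0$, $\Sigma=0$, $C\neq0$, and $R_{ij}=0$ for $j\neq i$.
With $\nu:=1+\sum_iD_i^2P_i^\star/R_{ii}$, every Riccati equilibrium of such a game satisfies $\det H=\nu\prod_iR_{ii}$ and $\Ccl=C/\nu$.
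The standing conditions on $H$ and $\Ccl$ are therefore met.

Let $H_{\mathrm d}$ and $H_{\mathrm o}$ be the diagonal and off-diagonal parts of $H$.
The noise coupling of \cite{CIPI} is $\J:=-H_{\mathrm d}^{-1}H_{\mathrm o}$.
Set $\theta_i:=D_i^2P_i^\star/(R_{ii}+D_i^2P_i^\star)\in(0,1)$.

\begin{lemma}[The symbol is a Cayley transform]\label{lem:cayley}
In a volatility game, $S^\star$ is similar to
\[
\tfrac12\Ccl^2\,(I+\J)(I-\J)^{-1}.
\]
The matrix $\J$ is diagonalizable.
It has $N-1$ eigenvalues in $(0,1)$, and the remaining one is $-\rho(\J)$.
Moreover, $\rho(\J)<1$ if and only if $\sum_i\theta_i/(1+\theta_i)<1$, which always holds for $N=2$.
\end{lemma}

\begin{proof}
For $j\neq i$, we have $M^\star_{ij}=D_jP_i^\star\Ccl$, and $M_{ii}^\star=0$.
Hence
\begin{equation}\label{eq:DM}
\Delta M^\star=\Ccl H_{\mathrm o}.
\end{equation}
By \eqref{eq:Sstar}, $\Delta S^\star\Delta^{-1}=\frac12\Ccl^2(H_{\mathrm d}-H_{\mathrm o})H^{-1}$.
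The first claim follows from $H_{\mathrm d}-H_{\mathrm o}=H_{\mathrm d}(I+\J)$ and $H=H_{\mathrm d}(I-\J)$.

The off-diagonal entries in row $i$ of $\Delta\J\Delta^{-1}$ equal $-\theta_i$.
Thus $\J$ is similar to the symmetric matrix $\operatorname{diag}(\theta)-aa^\top$ with $a_i:=\sqrt{\theta_i}$.
By interlacing, $N-1$ eigenvalues lie in $[\min_i\theta_i,\max_i\theta_i]$.
Since the trace is zero, the last eigenvalue is minus their sum.
It exceeds $-1$ if and only if $I+\operatorname{diag}(\theta)\succ aa^\top$, which is the stated inequality.
\end{proof}

Both schemes studied in \cite{CIPI} extend to nonlinear feedback.
IBR replaces every $u_i$ by a best response to $u_{-i}$.
CI-PI computes the values $v$ of the current feedback and replaces it by $U(\jet v)$.
For the terminal costs $g^\star$ and a horizon $T$, we regard them through \eqref{eq:ansatz} as maps $\mathcal T_{\mathrm{IBR}}$ and $\mathcal T_{\mathrm{CI}}$ acting on $\omega$.

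\begin{theorem}[Threshold and local rates]\label{thm:threshold}
Consider a Riccati equilibrium of a volatility game and a nondegenerate compact interval $I_0\subset(0,\infty)$.
\begin{enumerate}
\item[(i)] If $\rho(\J)<1$, then on any given horizon, all sufficiently small smooth perturbations of $g^\star$ supported in $I_0$ admit an equilibrium.
\item[(ii)] If $\rho(\J)>1$, then generic small $C^\infty$ perturbations of $g^\star$ supported in $I_0$ admit no equilibrium on any horizon.
\item[(iii)] For every $T$, both maps are well defined and smooth near their fixed point $0\in\X^N$, and
\[
\rho\bigl(\D\mathcal T_{\mathrm{IBR}}(0)\bigr)=\rho(\J),\qquad
\rho\bigl(\D\mathcal T_{\mathrm{CI}}(0)\bigr)=\max_{\mu\in\spec(\J)}\frac{2|\mu|}{1-\mu}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cayley}, $S^\star$ has $N-1$ positive eigenvalues, and the last one has the sign of $1-\rho(\J)$.
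Statements (i) and (ii) follow from Theorem~\ref{thm:scalar}.

(Derivatives)
Policy evaluation for $\omega$ is the equation
\[
\partial_\tau\phi_i=h_i\bigl((1,P^\star+\Lambda_1\phi,P^\star+\Lambda_2\phi),-K^\star+\omega\bigr),\qquad\phi(0,\cdot)=0 .
\]
Let $\mathcal L_0:=2A\Lambda_1+\Ccl^2\Lambda_2$.
As in the proof of Theorem~\ref{thm:scalar}(i), $(\partial_\tau-\mathcal L_0)^{-1}:\X\to\X_2$ is bounded.
The implicit function theorem gives a smooth solution map $\omega\mapsto\phi$ with derivative $2(\partial_\tau-\mathcal L_0)^{-1}M^\star$ at zero.
Hence $\mathcal T_{\mathrm{CI}}$ is smooth.

Since $M_{ii}^\star=0$, $\phi_i$ does not depend on $\omega_i$ to first order.
The stationarity condition of player $i$ can therefore be solved smoothly for $\omega_i$ in terms of $\omega_{-i}$.
The solution is a best response by verification, so $\mathcal T_{\mathrm{IBR}}$ is smooth as well.

The values enter the linearized stationarity conditions through $\Ccl\Delta\Lambda_2\phi$.
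By \eqref{eq:DM}, this term equals $2\Theta H_{\mathrm o}\omega$ with the scalar operator $\Theta:=\Ccl^2\Lambda_2(\partial_\tau-\mathcal L_0)^{-1}$ on $\X$.
The linearized updates $\omega^+$ thus satisfy $H_{\mathrm d}\omega^++H_{\mathrm o}\omega=-2\Theta H_{\mathrm o}\omega$ for IBR and $H\omega^+=-2\Theta H_{\mathrm o}\omega$ for CI-PI.
Consequently,
\begin{equation}\label{eq:DT}
\D\mathcal T_{\mathrm{IBR}}(0)=(1+2\Theta)\,\J,\qquad\D\mathcal T_{\mathrm{CI}}(0)=2\Theta\,(I-\J)^{-1}\J .
\end{equation}

(Spectrum of $\Theta$)
Let $z\in\mathbb C$ with $|2z+1|>1$, that is, $\operatorname{Re}(1+1/z)>0$.
The leading coefficient of $\mathcal L_z:=\mathcal L_0+z^{-1}\Ccl^2\Lambda_2$ then has positive real part.
Hence $z-\Theta$ has the bounded inverse $z^{-1}+z^{-2}\Ccl^2\Lambda_2(\partial_\tau-\mathcal L_z)^{-1}$.
This shows $\spec(\Theta)\subset\{z:|2z+1|\le1\}$.

For $\widehat f(\tau,\eta)=\tau\,\psi(\eta-\lambda)$ with a fixed $\psi\in C_c^\infty$, we have
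\[
\widehat{\Theta f}=\Ccl^2\Lambda_2(\eta)\Bigl(-\frac{\tau}{\mathcal L_0(\eta)}+\frac{e^{\tau\mathcal L_0(\eta)}-1}{\mathcal L_0(\eta)^2}\Bigr)\psi(\eta-\lambda).
\]
Thus $\|\Theta f+f\|_\X=o(\|f\|_\X)$ as $\lambda\to\infty$, so $-1\in\spec(\Theta)$.
It follows that $\rho(\Theta)=\rho(1+2\Theta)=1$.
Diagonalizing $\J$ in \eqref{eq:DT} gives (iii).
\end{proof}

A fixed point of a smooth map is locally attracting if the spectral radius of the derivative is below one, and unstable if it exceeds one \cite[Sec.~5.1]{Henry}.
Apart from the borderline case $\rho(\J)=1$, IBR over nonlinear feedback therefore converges locally exactly in those volatility games whose equilibrium survives perturbations.
CI-PI is locally attracting for $\spec(\J)\subset(-1,1/3)$ and unstable if $\J$ has an eigenvalue above $1/3$.
For two players, the latter happens as soon as $\theta_1\theta_2>1/9$.
This does not conflict with \cite{CIPI}, where the iterates are constant linear gains and contain no short wavelengths.

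\section{Examples}\label{sec:examples}

This section gives examples that can be checked by hand.

\subsection{Two and Three Players}

Consider the volatility game with $A=-4$, $C=2N+1$, $Q_i=10$ and $D_i=R_{ii}=1$.
It has the Riccati equilibrium $P_i^\star=K_i^\star=2$, with $\Ccl=1$ and $\theta_i=2/3$.
The eigenvalues of $\J$ are $2/3$ and $-2(N-1)/3$.
On constant linear gains, the infinite-horizon derivatives of \cite{CIPI} are given by \eqref{eq:DT} with $\Theta$ replaced by $\Ccl^2/(-2A-\Ccl^2)=1/7$.
The resulting local rates are as follows.

\begin{center}
\begin{tabular}{cccccc}
\toprule
&\multicolumn{2}{c}{linear gains}&\multicolumn{2}{c}{nonlinear feedback}&equilibrium after a small\\
$N$&IBR&CI-PI&IBR&CI-PI&smooth perturbation\\
\midrule
$2$&$6/7$&$4/7$&$2/3$&$4$&exists\\
$3$&$12/7$&$4/7$&$4/3$&$4$&generically none\\
\bottomrule
\end{tabular}
\end{center}

On linear gains, CI-PI converges equally fast in both games and gives no sign of the difference between them.
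For $N=3$, the eigenvalues of $S^\star$ are $5/2$, $5/2$ and $-1/14$.
Theorem~\ref{thm:scalar}(ii) thus also applies with additive noise, at every $x_0>\sqrt7\,|\Sigma|$.
This yields games with uniformly nondegenerate noise and smooth, uniformly convex terminal costs that have no equilibrium in the sense of Definition~\ref{def:eq} on any horizon.

\subsection{Measurable Feedback}

The preceding results do not exclude discontinuous equilibria.
If the running costs may contain cross and linear terms, these can be excluded as well.
Consider
\[
dx=(1+u_1+u_2-u_3)\,dW+d\widetilde W
\]
with
\[
\ell_1=u_1^2+(u_2-2)^2,\qquad\ell_2=u_2^2+(u_1-2)^2,\qquad\ell_3=(u_1+u_2-u_3)^2,\qquad g_3=0 .
\]
We admit all Borel feedbacks of linear growth.
The state equation is scalar and nondegenerate, so it has a weak solution that is unique in law \cite[Ex.~7.3.3 and Ch.~10]{SV}.
For $g_1=g_2=x^2$, the constant feedback $u=(-1,-1,-2)$ is an equilibrium.

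\begin{proposition}[No measurable equilibrium]\label{prop:borel}
Let $g_1$ and $g_2$ be continuous and of quadratic growth.
If this game has an equilibrium in Borel feedbacks of linear growth on some horizon, then $g_1-g_2$ is real analytic.
In particular, there is none for $g_1=x^2+\gamma$ and $g_2=x^2$ with any nonzero $\gamma\in C_c^\infty$.
\end{proposition}

\begin{proof}
Player $3$ can achieve zero cost.
Hence $u_3=u_1+u_2$ along equilibrium paths, and the state is a Brownian motion with variance rate $2$.
Its density is positive, so $u_3=u_1+u_2$ almost everywhere.
For $i=1,2$, the value $v_i$ thus solves $\partial_\tau v_i=v_{i,xx}+\ell_i(u)$.
It is continuous, has quadratic growth, and lies in $W^{1,2}_{q,\mathrm{loc}}$ for all $q<\infty$.

Suppose that $v_{i,xx}+2u_i\neq0$ on a set of positive measure.
Then there are a constant $\delta$ and a compact set $\mathcal B\subset(0,T)\times\R$ of positive measure on which
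\[
\delta\,(v_{i,xx}+2u_i)+\delta^2\bigl(1+\tfrac12v_{i,xx}\bigr)<0 .
\]
Let player $i$ deviate to $u_i+\delta\mathbf 1_{\mathcal B}$, starting at $\tau=T$.
By Krylov's estimate and the It\^o--Krylov formula \cite[Ch.~2]{Krylov}, its cost changes by the expected integral of this expression over the time spent in $\mathcal B$.
This time is positive with positive probability, since otherwise the state would again be the Brownian motion, which does spend time in $\mathcal B$.
The deviation is therefore profitable, a contradiction.

Hence $u_i=-\frac12v_{i,xx}$ almost everywhere for $i=1,2$.
The difference $z:=v_1-v_2$ satisfies
\[
\partial_\tau z=z_{xx}+4(u_1-u_2)=-z_{xx}.
\]
This is the heat equation in the variable $t=T-\tau$.
Consequently, $g_1-g_2=z(0,\cdot)$ is the convolution of $z(T,\cdot)$ with a Gaussian and is real analytic.
\end{proof}

\section{Conclusion}

This paper showed that noise coupling can change the type of the Nash system.
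Under Assumption~\ref{ass}, which holds for almost all games in dimension two and higher, generic terminal costs of class $C^\alpha$, $3<\alpha<4$, admit no Lipschitz feedback equilibrium on any finite horizon.
In scalar volatility games, the principal symbol is the Cayley transform of the noise coupling.
There, $\rho(\J)=1$ separates existence from generic nonexistence under small smooth perturbations, and it also separates local convergence from instability of IBR over nonlinear feedback.

Three questions are not settled here.
For $n\ge2$, we do not know whether generic $C^\infty$ costs exclude Lipschitz equilibria.
For the costs \eqref{eq:cost}, equilibria that are not Lipschitz may exist.
Stationary perturbations of the infinite-horizon game are not covered.

\end{document}
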